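# Hardness and Approximation of Independent Component Analysis over Large Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a representation with independent coordinates is a basic goal of unsupervised learning. For discrete data, the task is to relabel $N$ symbols by the points of a product of finite alphabets so that the total correlation of the coordinates is smallest. It goes back to Barlow's minimum entropy codes and is known as generalized independent component analysis (ICA). In this paper, we determine its polynomial-time approximability. We give a deterministic "merge-and-prune" algorithm that comes within $\varepsilon$ bits of the optimum in time $N^{O(1/\sqrt\varepsilon)}$, for every distribution, any number of components and any alphabet sizes. We also prove that the problem is NP-hard with only two components. Unless P = NP, the running time cannot be polynomial in both $N$ and $1/\varepsilon$, and the optimum cannot be approximated within any factor polynomial in $N$.

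## 1 Introduction

Text, genotypes and quantized signals take values in large finite sets. Such data are easy to model and compress when each observation is described by independent features, since the joint distribution is then determined by its marginals.

Barlow, Kaushal and Mitchison [1] proposed to find such features by searching all lossless binary codes for the smallest sum of marginal entropies. Painsky, Rosset and Feder [3] extended the problem to arbitrary alphabets under the name *generalized ICA*, and it is described as a long-standing open problem in [3, 5]. It is also the maximum likelihood problem for a discrete normalizing flow [7] with an unrestricted bijection and a factorized base distribution.

In this paper, we ask how well the problem can be solved in polynomial time. There are two difficulties: (i) there are $N!$ codes, and the objective is a concave function of their marginals; and (ii) errors in the $K$ marginals add up, so guessing them separately requires accuracy about $\varepsilon/K$ for each.

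### 1.1 Our Approach and Contribution

The logarithm of a product distribution is a Kronecker sum. Because the labels are free, only the sorted entries of this sum matter, and these can be summarized much more briefly than its $K$ summands. Our results are as follows.

1. We construct, in Theorem 1, a data-independent list of $N^{O(1/\sqrt\varepsilon)}$ product distributions that contains an $\varepsilon$-optimal model for every input. This gives an additive polynomial-time approximation scheme, uniformly in the number and sizes of the alphabets.
2. We show, in Proposition 4, that this list size is optimal up to the constant in the exponent.
3. We prove, in Theorem 2, that the problem is NP-hard for two components. The proof excludes both a fully polynomial additive scheme and any polynomial multiplicative guarantee.

### 1.2 Related Work

**Factorial codes and ICA over finite alphabets.** Early methods [1, 2] carry no guarantee for general distributions, and ICA over finite fields [6] assumes linear mixing. The closest work is [3]. It recovers exactly independent binary components when they exist, and otherwise uses branch and bound or a piecewise linear bound on the entropy. We use its observation that the linearized problem is solved by sorting. The order permutation of [4] has an average-case guarantee.

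For binary components, enumerating linear pieces as in [3] gives an approximation scheme if the pieces are chosen suitably. For a fixed alphabet size $m$, however, accuracy $\varepsilon/K$ takes on the order of $(K/\varepsilon)^{(m-1)/2}$ pieces. The enumeration is then superpolynomial in $N=m^K$ as soon as $m\ge4$. For fixed $K$, a scheme can be obtained from Birgé's approximation of monotone densities [11], with an exponent that grows with $K$. Theorem 1 has neither restriction.

**Hardness of entropy minimization.** The problem is called NP-hard in [3] because it is a concave minimization over permutations, but we know of no published reduction. The hardness results of [9, 10] concern other feasible sets, such as couplings and channels. The two-component problem also arises in minimizing quantum mutual information over a unitary orbit [8].

**Covers and pruned dynamic programs.** Proposition 2 is a constructive, weighted form of Bronshtein's entropy bound for convex functions [12], and Proposition 4 follows Birgé's construction [11]. Pruning the states of a dynamic program goes back to [13]. Merging along a tree with varying accuracy is used for approximate counting in [14], and covers for sums of independent variables are constructed in [15]. The additional ingredient here is a weighted notion of closeness. It has few representatives even when the log-probabilities have a wide range, and its errors remain controlled under merging.

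### 1.3 Notations and Organization of the Paper

**Notations.** Logarithms are in base 2 and $[M]=\{1,\dots,M\}$. We write $H$ for entropy and $D$ for relative entropy. The increasing and decreasing rearrangements of a vector $s$ are $s^\uparrow$ and $s^\downarrow$. Scalar functions act on vectors entrywise. The Kronecker sum of two vectors is $(s\oplus t)_{(a,b)}=s_a+t_b$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\log(N/\varepsilon)$.

Section 2 defines the problem, Section 3 states the results, and Section 4 gives two consequences. Section 5 concludes. The main proofs are in the appendices.

## 2 System Model and Preliminaries

**Definition 1** (Generalized ICA). Let $K\ge2$ and $m_1,\dots,m_K\ge2$. Put $\mathcal X=[m_1]\times\dots\times[m_K]$ and $N=|\mathcal X|$, and let $p$ be a probability vector on $[N]$. A *code* is a bijection $g:[N]\to\mathcal X$. If $X\sim p$ and $g(X)$ has law $P$ with marginals $P_1,\dots,P_K$, the total correlation of $g$ is
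$$\mathrm{TC}_p(g)=\sum_{i=1}^K H(P_i)-H(p)=D(P\,\|\,P_1\otimes\dots\otimes P_K).$$
The goal is to attain $\mathrm{TC}^*(p)=\min_g\mathrm{TC}_p(g)$.

**Remark 1** (Input model). As in [3], the input is the full table $p$, which may contain zeros. We take its entries to be rational. Running times omit a factor polynomial in the bit lengths of $p$ and $\varepsilon$.

**Definition 2** (Sorted cost). For $s\in\mathbb R^M$ and a probability vector $P\in\mathbb R^M$, let
$$\Phi_s(r)=\sum_{a\le r}s^\uparrow_a,\qquad Z(s)=\log\sum_a2^{-s_a},\qquad [P,s]=\min_\sigma\sum_aP_as_{\sigma(a)},$$
where $\sigma$ ranges over permutations.

By the rearrangement inequality and summation by parts, with $P^\downarrow_{M+1}=0$,
$$[P,s]=\sum_aP_a^\downarrow s_a^\uparrow=\sum_{r=1}^M(P_r^\downarrow-P_{r+1}^\downarrow)\,\Phi_s(r).\tag{1}$$

## 3 Main Results

Section 3.1 reduces the search over codes to a search over Kronecker sums and presents the algorithm. Section 3.2 specifies its two subroutines, and Section 3.3 gives the hardness result.

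### 3.1 Analysis of relabeled products and a meta algorithm

A Kronecker sum $t=t_1\oplus\dots\oplus t_K$, with $t_i\in\mathbb R^{m_i}$, defines a product distribution $q_t=2^{-t-Z(t)}$ on $\mathcal X$, and $Z(t)=\sum_iZ(t_i)$. Let $g_t$ be a code that sends the $a$-th most probable symbol to the position of the $a$-th smallest entry of $t$. Set
$$D_p(t)=[p,t]+Z(t)-H(p)=D(p^\downarrow\,\|\,q_t^\downarrow).$$
The following result is proven in Appendix B.1.

**Proposition 1** (Reduction to Kronecker sums). *Every Kronecker sum $t$ satisfies $\mathrm{TC}_p(g_t)\le D_p(t)$, and $\mathrm{TC}^*(p)=\inf_tD_p(t)$.*

We build candidates for $t$ along a binary tree. Give component $i$ the weight $\ell_i=\lceil\log m_i\rceil$, and form the Huffman tree by repeatedly joining the two lightest trees. Identify each node $v$ with its set of leaves, and put
$$\ell_v=\sum_{i\in v}\ell_i,\qquad L=\sum_{i=1}^K\ell_i\in[\log N,\,2\log N].$$

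> **Algorithm 1** (Merge-and-prune)
>
> **Input:** $m_1,\dots,m_K$, the table $p$, and $\varepsilon\in[N^{-2},1]$.
>
> 1. For each leaf $i$, construct a list $\mathcal L_i$ with Algorithm 2.
> 2. Visit the internal nodes from the bottom up. At a node $v$ with children $u,w$, **merge** their lists into $\{t\oplus t':t\in\mathcal L_u,\ t'\in\mathcal L_w\}$. **Prune** this set with Algorithm 3 to obtain $\mathcal L_v$.
> 3. Evaluate $D_p(t)$ within $\varepsilon/6$ for every $t$ in the root list $\mathcal L$.
> 4. **Return** $g_t$ for the $t$ with the smallest computed value.

Our first main result is proven in Appendix B.4.

**Theorem 1** (Approximation scheme for all alphabets). *For $\varepsilon\in[N^{-2},1]$, the list $\mathcal L$ does not depend on $p$, is computed in time $N^{O(1/\sqrt\varepsilon)}$, and satisfies*
$$\min_{t\in\mathcal L}D_p(t)\le\mathrm{TC}^*(p)+2\varepsilon/3\qquad\text{for every }p.$$
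*For every $\varepsilon\in(0,1]$, a code $g$ with $\mathrm{TC}_p(g)\le\mathrm{TC}^*(p)+\varepsilon$ can be found deterministically in time $N^{O(1/\sqrt\varepsilon)}$.*

### 3.2 Pruning with few representatives

By (1), it is enough to approximate the convex functions $\Phi_s$. The next result, proven in Appendix B.2, shows that $O(J)$ bits give an error that decays as $J^{-2}$.

**Proposition 2** (Covering sorted partial sums). *Let $B,\ell,J,M$ be positive integers with $M\le2^\ell$ and $\ell\le J$. In time $2^{O(J)}\mathrm{poly}(M,\log B)$, one can construct a family of $2^{O(J)}$ functions $F:[M]\to\mathbb Q$ such that every $s\in[0,B]^M$ satisfies, for some $F$ in the family,*
$$|\Phi_s(r)-F(r)|\le\frac{2B\ell}{J^2}\,r\qquad\text{for all }r\in[M].$$

For a sufficiently large absolute constant $C_0\ge5$, fix
$$J=\Big\lceil\frac{C_0L}{\sqrt\varepsilon}\Big\rceil,\qquad\Lambda=\lfloor\log(1+4L)\rfloor,\qquad
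\delta_v=\begin{cases}16L\ell_v/J^2,&v\text{ a leaf},\\ 9\ell_v(\ell_v+2\Lambda)/J^2,&v\text{ internal}.\end{cases}\tag{2}$$

> **Algorithm 2** (List at leaf $i$)
>
> 1. Construct the family of Proposition 2 for $M=m_i$, $\ell=\ell_i$ and $B=4L$.
> 2. For each $F$, use linear programming to find a nondecreasing $t\in[0,4L]^{m_i}$ with $|\Phi_t(r)-F(r)|\le\delta_ir/2$ for all $r$, if one exists.
> 3. Evaluate $Z(t)$ numerically. Keep $t$ if $Z(t)\le\delta_i+2m_iN^{-4}$, and discard it if $Z(t)>2\delta_i+2m_iN^{-4}$. Either choice is allowed in between.

At an internal node, entries may be as large as $4L\ell_v$. A direct use of Proposition 2 would then lose too much. Large entries carry little probability in an optimal solution, so we allow them larger errors.

**Definition 3** (Closeness). For nonnegative $s,t\in\mathbb R^M$, we say that $t$ is *$(\ell,\delta)$-close to $s$* if
$$|\Phi_t(r)-\Phi_s(r)|\le\delta\sum_{a\le r}\big(1+s_a^\uparrow/\ell\big)^2\qquad\text{for all }r\in[M].$$

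> **Algorithm 3** (Pruning at node $v$)
>
> Scan the candidates in any order. Keep a candidate $s$ unless some vector already kept is $(\ell_v,\delta_v)$-close to $s$.

The length of the resulting list is controlled by the following result, proven in Appendix B.3.

**Proposition 3** (Few classes of close vectors). *Let $v$ be an internal node and $M\le2^{\ell_v}$. The cube $[0,4L\ell_v]^M$ has a partition into $2^{O(J)}$ classes such that any two vectors in one class are $(\ell_v,\delta_v)$-close to each other.*

Thus Algorithm 3 keeps at most one vector per class. The exponent in Theorem 1 cannot be improved for data-independent lists, as we prove in Appendix B.5.

**Proposition 4** (Optimality of the list size). *Let $K=2$, $m_1=m_2$ and $N^{-1/4}\le\varepsilon\le10^{-4}$. If a list $\mathcal L$ of Kronecker sums satisfies $\min_{t\in\mathcal L}D_p(t)\le\mathrm{TC}^*(p)+\varepsilon$ for every $p$, then $|\mathcal L|\ge N^{\Omega(1/\sqrt\varepsilon)}$.*

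### 3.3 Hardness via graph bisection

For $K=2$ and equal alphabets, the task is to arrange $N$ probabilities in a square table with the least mutual information between row and column. Our second main result is proven in Appendix B.6.

**Theorem 2** (Hardness for two components). *Fix an integer $c\ge18$. For $K=2$ and $m_1=m_2$, it is NP-hard to distinguish*
$$\mathrm{TC}^*(p)\le N^{5-3c}\qquad\text{from}\qquad\mathrm{TC}^*(p)\ge N^{-12-2c}.$$
*This holds even when every entry of $p$ is a positive integer multiple of $N^{-4c}$.*

The two thresholds have ratio $N^{c-17}$ and an inverse-polynomial difference. The total correlation of a given code can be evaluated to this precision in polynomial time. Hence, unless P = NP:

- (i) no algorithm achieves additive error $\varepsilon$ in time $\mathrm{poly}(N,1/\varepsilon)$; and
- (ii) for no constant $a$ does a polynomial-time algorithm always find $g$ with $\mathrm{TC}_p(g)\le N^a\,\mathrm{TC}^*(p)$.

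Both statements hold already for empirical distributions of data sets of polynomial size.

## 4 Consequences and Discussions

**Corollary 1** (Learning from samples). *From $T=\tilde O\big((N+\log(1/\gamma))/\varepsilon^2\big)$ independent samples of an arbitrary $p$, one can find in time $N^{O(1/\sqrt\varepsilon)}\mathrm{poly}(T)$ a code with $\mathrm{TC}_p(g)\le\mathrm{TC}^*(p)+\varepsilon$, with probability at least $1-\gamma$.*

*Proof.* By the Cauchy–Schwarz and bounded differences inequalities, the empirical distribution $\hat p$ is within total variation distance $\frac12\sqrt{N/T}+\sqrt{\ln(1/\gamma)/(2T)}$ of $p$ with probability at least $1-\gamma$. Since $K\le\log N$, Lemma 1(ii) gives $|\mathrm{TC}_{\hat p}(g)-\mathrm{TC}_p(g)|\le\varepsilon/3$ for all $g$. Apply Theorem 1 to $\hat p$ with accuracy $\varepsilon/3$. ∎

**Remark 2** (Unitary orbits). Let $\sigma$ be a density matrix on $\bigotimes_i\mathbb C^{m_i}$ with spectrum $p$ and marginals $\sigma_i$, and let $S$ denote von Neumann entropy. Let $t$ be the Kronecker sum of the spectra of $-\log\sigma_i$, taking a limit if a marginal is singular. Von Neumann's trace inequality and Proposition 1 give
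$$\sum_iS(\sigma_i)=-\operatorname{tr}\Big(\sigma\log\bigotimes_i\sigma_i\Big)\ge[p,t]\ge H(p)+\mathrm{TC}^*(p).$$
A diagonal state attains equality, as is known for two parties [8]. Theorems 1 and 2 therefore also apply to minimizing quantum total correlation over all states with a given spectrum.

## 5 Conclusion

Generalized ICA has an additive polynomial-time approximation scheme over all finite alphabets. Unless P = NP, it has neither a fully polynomial scheme nor a polynomial-factor approximation, even for two components.

Two finer questions are not answered here. Proposition 4 concerns data-independent lists, so it does not exclude time $f(\varepsilon)\,\mathrm{poly}(N)$. Also, our running time is measured in the table size $N$. We do not know a scheme that is polynomial in $K$ and the support size of $p$ for all alphabets.

## References

[1] H. B. Barlow, T. P. Kaushal, G. J. Mitchison. Finding minimum entropy codes. *Neural Computation*, 1989.

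[2] J. Schmidhuber. Learning factorial codes by predictability minimization. *Neural Computation*, 1992.

[3] A. Painsky, S. Rosset, M. Feder. Generalized independent component analysis over finite alphabets. *IEEE Trans. Inf. Theory*, 2016. arXiv:1508.04934.

[4] A. Painsky, S. Rosset, M. Feder. Large alphabet source coding using independent component analysis. arXiv:1607.07003.

[5] A. Painsky. *Generalized Independent Components Analysis Over Finite Alphabets*. PhD thesis. arXiv:1809.05043.

[6] A. Yeredor. Independent component analysis over Galois fields of prime order. *IEEE Trans. Inf. Theory*, 2011.

[7] D. Tran, K. Vafa, K. K. Agrawal, L. Dinh, B. Poole. Discrete flows: invertible generative models of discrete data. *NeurIPS*, 2019.

[8] S. Jevtic, D. Jennings, T. Rudolph. Quantum mutual information along unitary orbits. *Phys. Rev. A*, 2012.

[9] M. Kovačević, I. Stanojević, V. Šenk. On the hardness of entropy minimization and related problems. arXiv:1207.1238.

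[10] R. Bruno, U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272.

[11] L. Birgé. Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.*, 1987.

[12] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

[13] O. H. Ibarra, C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975.

[14] P. Gawrychowski, L. Markin, O. Weimann. A faster FPTAS for #Knapsack. *ICALP*, 2018.

[15] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. *Probab. Theory Related Fields*, 2015.

[16] M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1976.

[17] Z. Zhang. Estimating mutual information via Kolmogorov distance. *IEEE Trans. Inf. Theory*, 2007.

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

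## Appendix A: Useful Lemmas

**Lemma 1** (Standard inequalities).

(i) *For probability vectors $P,Q$, we have $\sum_a(\sqrt{P_a}-\sqrt{Q_a})^2\le D(P\|Q)$.*

(ii) *If $p$ and $p'$ are within total variation distance $\tau\le1/2$, then for every code $g$,*
$$|\mathrm{TC}_p(g)-\mathrm{TC}_{p'}(g)|\le\tau\big(2\log N+(K+1)\log(e/\tau)\big).$$

*Proof.* Item (i) is [18, Lemma 2.4]. By [17], two distributions on $M$ points within distance $\tau\le1/2$ have entropies differing by at most $\tau\log(eM/\tau)$. Applying this to the joint law and to each marginal gives (ii). ∎

For a probability vector $P$ and a nonnegative vector $s$, write
$$V_\ell(P,s)=\big[P,(1+s/\ell)^2\big].$$

**Lemma 2** (Effect of pruning). *Suppose $s,t\in[0,4L\ell]^M$ and $t$ is $(\ell,\delta)$-close to $s$. For every $P$,*
$$[P,t]\le[P,s]+\delta V_\ell(P,s),\qquad V_\ell(P,t)\le(1+20L\delta/\ell)\,V_\ell(P,s).$$

*Proof.* We may assume $s$ and $t$ are nondecreasing. The first bound follows from (1) and Definition 3. For the second, $b_a=2+(s_a+t_a)/\ell$ is nondecreasing and lies in $[0,10L]$. Summation by parts gives
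$$\sum_{a\le r}\big((1+t_a/\ell)^2-(1+s_a/\ell)^2\big)=\frac1\ell\sum_{a\le r}(t_a-s_a)b_a\le\frac{20L}{\ell}\max_{r'\le r}|\Phi_t(r')-\Phi_s(r')|.$$
The maximum is at most $\delta\sum_{a\le r}(1+s_a/\ell)^2$. Apply (1) again. ∎

**Lemma 3** (Effect of merging). *Let $P$ be a distribution on a product of two sets, with marginals $P'$ and $P''$. For nonnegative vectors $t',t''$ on these sets and $\ell',\ell''>0$,*
$$[P,t'\oplus t'']\le[P',t']+[P'',t''],\qquad V_{\ell'+\ell''}(P,t'\oplus t'')\le\max\{V_{\ell'}(P',t'),\,V_{\ell''}(P'',t'')\}.$$

*Proof.* Order $t'$ oppositely to $P'$ and $t''$ oppositely to $P''$. This attains all four minima on the right-hand sides, and only permutes the entries of $t'\oplus t''$. Taking expectations under $P$ gives the first bound. For the second, take expectations in the convexity inequality
$$\Big(1+\frac{x+y}{\ell'+\ell''}\Big)^2\le\frac{\ell'}{\ell'+\ell''}\Big(1+\frac x{\ell'}\Big)^2+\frac{\ell''}{\ell'+\ell''}\Big(1+\frac y{\ell''}\Big)^2.\qquad∎$$

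**Lemma 4** (Error budget). *Let $\Gamma=\max_i\sum_{v\ni i}\delta_v/\ell_v$. If $C_0$ is large enough, then $\sum_v\delta_v\le L\Gamma\le\varepsilon/200$.*

*Proof.* When a node $v$ is joined to its sibling, all other trees have weight at least $\ell_v$. The grandparent of $v$, if it exists, therefore has weight at least $2\ell_v$. So a path from a leaf to the root has at most $2\log L+2$ nodes, of total weight at most $4L$. By (2),
$$\Gamma\le\frac{16L+36L+18\Lambda(2\log L+2)}{J^2}=O(L/J^2).$$
Hence $L\Gamma=O(\varepsilon/C_0^2)$. Finally, $\sum_v\delta_v=\sum_i\ell_i\sum_{v\ni i}\delta_v/\ell_v\le L\Gamma$. ∎

## Appendix B: Mathematical Proofs

### B.1 Proof of Proposition 1

Let $P$ be the law induced by a code $g$, and write $q_t=q_1\otimes\dots\otimes q_K$. Then
$$\sum_xP(x)t_x+Z(t)-H(p)=D(P\|q_t)=\mathrm{TC}_p(g)+\sum_iD(P_i\|q_i).$$
For $g=g_t$, the left side equals $D_p(t)$, which proves the first claim. For any $g$, the left side is at least $D_p(t)$. Taking $g$ optimal and letting $q_i\to P_i$ gives $\inf_tD_p(t)\le\mathrm{TC}^*(p)$. ∎

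### B.2 Proof of Proposition 2

Put $h=\ell/J\le1$ and $\beta=B/J$. Define $r_i=(1+h)^i$ and $\theta_j=j\beta$ for $0\le i,j\le J$. Since $1+h\ge2^h$, we have $r_J\ge M$. The cell $[r_i,r_{i+1}]\times[\theta_j,\theta_{j+1}]$ has area $\alpha_i=\beta hr_i$, which increases with $i$.

Extend $\Phi_s$ to a convex function $\Phi$ on $[1,r_J]$, by linear interpolation up to $M$ and with slope $B$ afterwards. Consider the points $(r,\theta)$ for which $\theta\in[0,B]$ is a subgradient of $\Phi$ at $r$, relative to this interval. They form a monotone staircase from $(1,0)$ to $(r_J,B)$.

Cut the staircase where it first meets each interior grid line, breaking ties arbitrarily. This gives $2J-1$ consecutive arcs, some of which may be single points. The $k$-th arc lies in a cell $(i_k,j_k)$, and each cell is the right or upper neighbor of the previous one.

*Encoding.* Let $(x_k,y_k)$ be the start of the $k$-th arc, and put $c_k=\Phi(x_k)-\theta_{j_k}x_k$. On this arc the slope of $\Phi$ lies in $[\theta_{j_k},\theta_{j_k}+\beta]$, and the width is at most $hr_{i_k}$. Thus, for every abscissa $r$ of the arc,
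$$c_k\le\Phi(r)-\theta_{j_k}r\le c_k+\alpha_{i_k}.\tag{3}$$
After a right step, (3) gives $|c_{k+1}-c_k|\le\alpha_{i_k}$. After an upward step, it gives $|c_{k+1}+\beta r_{i_k}-c_k|\le\alpha_{i_k}$, because $0\le\beta(x_{k+1}-r_{i_k})\le\alpha_{i_k}$.

Record the sequence of steps and the numbers $\tilde c_k=\alpha_{i_k}\lfloor c_k/\alpha_{i_k}\rfloor$. Since $c_1=\Phi(1)\in[0,B]$, there are at most $J^2+1$ choices for $\tilde c_1$. Given the steps and $\tilde c_k$, the number $c_{k+1}$ lies in a known interval of length $3\alpha_{i_k}\le3\alpha_{i_{k+1}}$. This leaves at most four choices for $\tilde c_{k+1}$. There are thus at most $(J^2+1)8^{2J-2}$ records, and these rules enumerate them.

*Decoding.* For $r\in[M]$, take the least $i$ with $r\in[r_i,r_{i+1}]$, and set
$$F(r)=\max_{k:\,i_k=i}\,(\tilde c_k+\theta_{j_k}r).$$
Some arc in column $i$ has a point with abscissa $r$, so (3) gives $\Phi(r)\le F(r)+2\alpha_i$. Conversely, for every $k$ with $i_k=i$, the subgradient inequality gives
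$$\Phi(r)\ge\Phi(x_k)+y_k(r-x_k)\ge c_k+\theta_{j_k}r-\alpha_i.$$
Hence $\Phi(r)\ge F(r)-\alpha_i$. Since $\alpha_i\le B\ell r/J^2$, the claim follows. ∎

### B.3 Proof of Proposition 3

Write $\ell=\ell_v$. It suffices to classify nondecreasing vectors $s$.

*Step 1: restrict the positions of jumps.* Let $\xi=1/(4LJ^2)$, and split $[M]$ into the blocks $\{a:(1+\xi)^k\le a<(1+\xi)^{k+1}\}$. There are at most $1+\ell/\xi\le J^4$ nonempty blocks. Replace each entry of $s$ by the first entry of its block, obtaining $\bar s\le s$.

A block starting at or before $r$ has at most $\xi r$ indices besides its first. The increases of $s$ within the blocks sum to at most $4L\ell$. Therefore
$$0\le\Phi_s(r)-\Phi_{\bar s}(r)\le4L\ell\,\xi r=\ell r/J^2.\tag{4}$$

*Step 2: shrink large entries and repeat them.* Define the level of $u\in[0,4L\ell]$ by $j(u)=\lfloor\log(1+u/\ell)\rfloor\in\{0,\dots,\Lambda\}$, and let
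$$\phi(u)=\int_0^u4^{-j(y)}\,dy.$$
Level $j$ occupies an interval of length at most $2^j\ell$, so $\phi$ takes values in $[0,2\ell]$.

Form $\hat s$ by replacing each $\bar s_a$ with $4^{j(\bar s_a)}$ copies of $\phi(\bar s_a)$. This vector is nondecreasing and has length at most $2^{\ell+2\Lambda}$, where $\ell+2\Lambda\le5L\le J$. By Proposition 2, some $F$ in a family of size $2^{O(J)}$, depending only on that length, satisfies
$$|\Phi_{\hat s}(r)-F(r)|\le4\ell(\ell+2\Lambda)\,r/J^2\qquad\text{for all }r.$$

*Step 3: define the classes.* Classify $s$ by its level sequence $(j(\bar s_a))_a$ and the first such $F$. The level sequence is nondecreasing and constant on blocks. It therefore has at most $(J^4+1)^\Lambda=2^{O(\log^2J)}$ possible values, and there are $2^{O(J)}$ classes.

Let $s,t$ lie in one class, with common levels $j_a$, and put $\hat r=\sum_{a\le r}4^{j_a}$. On level $j$, the function $\phi$ is affine with slope $4^{-j}$. Hence
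$$\Phi_{\bar t}(r)-\Phi_{\bar s}(r)=\sum_{a\le r}4^{j_a}\big(\phi(\bar t_a)-\phi(\bar s_a)\big)=\Phi_{\hat t}(\hat r)-\Phi_{\hat s}(\hat r).$$
The last expression has absolute value at most $8\ell(\ell+2\Lambda)\hat r/J^2$. With (4) and $r\le\hat r$, we obtain $|\Phi_t(r)-\Phi_s(r)|\le\delta_v\hat r$. The bound $\hat r\le\sum_{a\le r}(1+s_a/\ell)^2$ completes the proof. ∎

### B.4 Proof of Theorem 1

*Running time.* Every vector at node $v$ is a Kronecker sum of vectors from the leaf lists. It has at most $2^{\ell_v}$ entries, all in $[0,4L\ell_v]$. By Propositions 2 and 3, each list has $2^{O(J)}$ members. Each merged set therefore also has $2^{O(J)}$ members, with a constant that does not depend on the depth. All entries have $\mathrm{poly}(N,J)$ bits, and the tree has $2K-1$ nodes. The total time is $2^{O(J)}\mathrm{poly}(N)=N^{O(1/\sqrt\varepsilon)}$.

*Choice of representatives.* Fix an optimal code. Let $P_v$ be the marginal of its law on the components in $v$. We choose, from the bottom up, a vector $s_v$ and a vector $t_v\in\mathcal L_v$ that is $(\ell_v,\delta_v)$-close to $s_v$.

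At a leaf, take $s_i=\min\{-\log P_i,\,4L\}$. Then
$$[P_i,s_i]\le H(P_i),\qquad Z(s_i)\le\log(1+m_i2^{-4L})\le2m_iN^{-4}.$$
By Proposition 2, $s_i^\uparrow$ is feasible for one of the linear programs in Algorithm 2. The solution $t_i$ of that program satisfies $|\Phi_{t_i}(r)-\Phi_{s_i}(r)|\le\delta_ir$, so it is $(\ell_i,\delta_i)$-close to $s_i$.

By (1), we also have $|[Q,t_i]-[Q,s_i]|\le\delta_i$ for every probability vector $Q$. Gibbs' variational formula $Z(s)=\max_Q\{H(Q)-[Q,s]\}$ then gives $Z(t_i)\le Z(s_i)+\delta_i$. Thus Algorithm 2 keeps $t_i$.

At an internal node with children $u,w$, take $s_v=t_u\oplus t_w$. This is a candidate, so Algorithm 3 keeps some $t_v$ close to it, possibly $s_v$ itself.

*Second moments.* If $Y\sim P_i$ and $z\ge0$, then
$$\Pr\big(s_i(Y)>\ell_i+z\big)\le m_i2^{-\ell_i-z}\le2^{-z}.$$
So $\mathbb E(s_i(Y)-\ell_i)_+^2\le2/(\ln2)^2<9$. As $\ell_i\ge1$, this gives $V_{\ell_i}(P_i,s_i)\le(2+3)^2=25$. Applying Lemmas 2 and 3 up the tree, and then Lemma 4, we obtain at every node
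$$V_{\ell_v}(P_v,s_v)\le25\,e^{20L\Gamma}\le25\,e^{1/10}<28.$$

*Accumulated error.* By Lemma 2, passing from $s_v$ to $t_v$ increases $[P_v,\cdot\,]$ by at most $28\delta_v$. By Lemma 3, the cost after a merge is at most the sum of the children's costs. The root vector $t$ therefore satisfies
$$[p,t]\le\sum_iH(P_i)+28\sum_v\delta_v\le H(p)+\mathrm{TC}^*(p)+0.14\,\varepsilon.$$
The summands of $t$ need not be the leaf vectors chosen above, but they all passed the test in Algorithm 2. Since $\sum_im_i\le N$, $N\ge4$ and $\varepsilon\ge N^{-2}$,
$$Z(t)\le\sum_i(2\delta_i+2m_iN^{-4})\le0.01\,\varepsilon+2N^{-3}\le0.51\,\varepsilon.$$
Hence $D_p(t)\le\mathrm{TC}^*(p)+2\varepsilon/3$.

The numerical comparison in Algorithm 1 loses at most $\varepsilon/3$, and Proposition 1 gives the guarantee for the returned code. If $\varepsilon<N^{-2}$, we instead evaluate all $N!\le N^{1/\sqrt\varepsilon}$ codes within $\varepsilon/2$. ∎

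### B.5 Proof of Proposition 4

Let $m=\sqrt N$. A distribution supported on at most $m$ symbols fits in one row, so it has $\mathrm{TC}^*=0$. If two nonincreasing such distributions $p,p'$ satisfy $D_p(t),D_{p'}(t)\le\varepsilon$ for the same $t$, then Lemma 1(i) gives $\|\sqrt p-\sqrt{p'}\|_2^2\le4\varepsilon$. We construct many distributions that are farther apart.

Set $h=40\sqrt\varepsilon\le0.4$ and $n=\lfloor\ln(mh^2/2)/(2h)\rfloor$. The assumptions give $n\ge8$ and $n=\Omega(\log N/\sqrt\varepsilon)$. Let $b_1=\lceil1/h\rceil$ and $b_{k+1}=\lceil(1+h)b_k\rceil\le(1+2h)b_k$. Take consecutive blocks of lengths $2b_1,\dots,2b_n$. Their total length is at most $2e^{2hn}/h^2\le m$.

Give each block mass $1/n$. Within a block, either keep the mass uniform, or multiply it by $1+h/3$ on the first half and by $1-h/3$ on the second. All $2^n$ resulting distributions are nonincreasing, since $(1+h/3)/(1-h/3)\le1+h$. Each block on which two of them differ contributes at least $h^2/(45n)$ to the squared distance.

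The Varshamov–Gilbert bound [18, Lemma 2.9] gives at least $2^{n/8}$ choices that differ pairwise on at least $n/8$ blocks. Their squared distances are at least $h^2/360>4\varepsilon$. Hence $|\mathcal L|\ge2^{n/8}$. ∎

### B.6 Proof of Theorem 2

We reduce from Minimum Bisection, which is NP-complete [16]. The input is a simple graph with an even number $k\ge4$ of vertices and an integer $0\le b\le k^2$. The question is whether the vertices can be split into equal halves with at most $b$ crossing edges.

*Construction.* Give each vertex $k$ *ports*: one for each incident edge, with the rest spare. There are $n=k^2$ ports. Assign distinct primes, from among the first $n$, to the edges and the spare ports. A spare port has its prime as its value. The two ports of an edge with prime $\pi$ have values $\pi$ and $1/\pi$.

The two ports of an edge have product 1. By unique factorization, the product of any other pair of distinct ports identifies that pair.

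Let $\mathcal Y$ be the multiset containing:

- $b$ copies of 1;
- one copy of the product of each unordered pair of ports that belong to different vertices and are not the two ports of an edge;
- the $(n+1)$-th prime, if this is needed to make $|\mathcal Y|$ even.

Define
$$m=1+\frac n2+\frac12\Big(|\mathcal Y|-\frac{n^2}4\Big),\qquad N=m^2,\qquad\rho=N^{-c}.$$
Since $|\mathcal Y|\ge\binom k2(k^2-1)\ge0.35n^2$, we have $m\ge n+1\ge17$. So $N\ge289$, and every prime used is at most $(n+1)^2\le N$.

Create one symbol of weight 1, a *first-order* symbol of weight $\rho x$ for each port value $x$, and a *second-order* symbol of weight $\rho^2y$ for each $y\in\mathcal Y$. The number of these symbols is
$$1+n+|\mathcal Y|=2m-1+n^2/4\le m^2.\tag{5}$$
Add symbols of weight zero to reach $N$. The total weight $W$ lies in $[1,2]$. Let $p$ be the weight vector divided by $W$.

*Completeness.* Suppose the required bisection exists. Let $\mathcal A,\mathcal B$ be the sets of port values on its two sides, each of size $n/2$. The $n^2/4$ products $xx'$ with $x\in\mathcal A$ and $x'\in\mathcal B$ form a submultiset of $\mathcal Y$. Split the rest of $\mathcal Y$ into equal parts $\mathcal Y_1,\mathcal Y_2$, and consider the vectors of length $m$
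$$u=(1,\ \rho\mathcal A,\ \rho^2\mathcal Y_1),\qquad v=(1,\ \rho\mathcal B,\ \rho^2\mathcal Y_2).$$
The entries of $u\otimes v$ are all the positive weights, together with further entries of size at most $\rho^3N^3$. Place the zero symbols at those further entries. Comparing this table with the product distribution proportional to $u\otimes v$ gives
$$\mathrm{TC}^*(p)\le\log\frac{W+\rho^3N^4}{W}\le2N^{4-3c}.\tag{6}$$

*Soundness.* Suppose a code $g$ has $\mathrm{TC}_p(g)<\rho^2N^{-11}$. We show that the required bisection exists.

Let $w_{ij}\in[0,1]$ be the weight in cell $(i,j)$, and permute rows and columns so that $w_{11}=1$. Let $\tilde w$ be $W$ times the product of the two marginals. By Lemma 1(i),
$$|\sqrt{\tilde w_{ij}}-\sqrt{w_{ij}}|\le\tau:=\sqrt{2\,\mathrm{TC}_p(g)}\le1.$$
Perturbing two numbers in $[0,1]$ by at most $\tau$ each changes their product by at most $3\tau$. Since $\tilde w_{ij}\tilde w_{11}=\tilde w_{i1}\tilde w_{1j}$ and $N\ge289$, it follows that
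$$\left|\frac{\sqrt{w_{ij}}}\rho-\frac{\sqrt{w_{i1}w_{1j}}}\rho\right|\le\frac{6\tau}\rho<\frac1{2N^5}\qquad(i,j\ge2).\tag{7}$$

Each element of $\mathcal Y$, and each product of two port values, is a fraction with numerator and denominator in $[N^2]$. Square roots of such fractions lie in $[1/N,N]$, and distinct ones differ by at least $1/(2N^5)$. The first term in (7) equals $0$ for a zero symbol and $\sqrt y$ for a second-order symbol. For a first-order symbol it is at least $(\rho N)^{-1/2}\ge N^3$. There are two cases.

1. Cells $(i,1)$ and $(1,j)$ both hold first-order symbols, with port values $x,x'$. The second term in (7) is $\sqrt{xx'}$, so cell $(i,j)$ holds a second-order symbol with $y=xx'$.
2. Otherwise, the second term is at most $\sqrt{\rho N^3}\le N^{-2}$, so $w_{ij}=0$.

Every first-order symbol therefore lies in the first column or the first row. This partitions the ports into sets $\mathcal A,\mathcal B$ whose cross products form a submultiset of $\mathcal Y$. At most $2m-1+|\mathcal A||\mathcal B|$ cells are positive. By (5), $|\mathcal A||\mathcal B|\ge n^2/4$, so $|\mathcal A|=|\mathcal B|=n/2$.

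The product of two ports of the same vertex is not in $\mathcal Y$. All ports of a vertex thus lie on one side, and we obtain a bisection of the graph. Each crossing edge uses a separate copy of 1 from $\mathcal Y$, so there are at most $b$ crossing edges. Consequently, if the required bisection does not exist,
$$\mathrm{TC}^*(p)\ge N^{-11-2c}.\tag{8}$$

*Rounding.* Raise every entry of $p$ except the largest to the next strictly larger multiple of $N^{-4c}$. Subtract the excess from the largest entry, which is at least $1/2$. This moves $p$ by at most $N^{1-4c}$ in total variation. By Lemma 1(ii), $\mathrm{TC}^*$ changes by at most $13c\,N^{1-4c}\log N\le N^{-3c}$. The bounds (6) and (8) then give $N^{5-3c}$ and $N^{-12-2c}$, respectively. For fixed $c$, the whole construction takes polynomial time. ∎
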